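# COMPETITIVE OPTIMALITY OF UNIVERSAL INVESTMENT

Claude

*Autonomous unpublished manuscript*

Two investors, each with one unit of capital and access to fair gambles, trade $m$ stocks for $T$ periods, and the richer one wins. The returns are exchangeable and otherwise arbitrary. Player 2 chooses their distribution. Player 1 does not know it, but has privately observed $n$ earlier periods. We show that the value of this game to player 1 is exactly $1/(2\rho)$, where $\rho=\binom{n+T+m-1}{m-1}\big/\binom{n+m-1}{m-1}$. For a single period the value is $(n+1)/(2(n+m))$. An optimal policy is a fair gamble followed by Cover's universal portfolio with the uniform prior.

Two further results concern i.i.d. returns. If the $n$ observations are public and $\rho<4/3$, player 1 can still win with probability at least $\frac12-\sqrt{(\rho-1)/12}$. For a single period, the order $n^{-1/2}$ of this deficit is exact. If no single stock is log optimal, the fair gamble can be replaced by randomized trading in the stocks themselves, at a cost exponentially small in $T$. This holds for a known distribution, for private observations, and, when $\rho\le 13/12$, for public observations.

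## 1. Introduction

A market offers $m\ge2$ stocks. A unit placed in stock $i$ in period $t$ returns $X_{ti}$. We assume only that the vector $X_t=(X_{t1},\dots,X_{tm})$ is nonnegative and not zero. A *portfolio* is a point $b$ of the simplex $\Delta=\{b\ge0,\ \sum b_i=1\}$, and it multiplies capital by $b\cdot X_t$.

When the $X_t$ are independent copies of $X\sim F$, the *log optimal* portfolio $b^*$ of Kelly (1956) and Breiman (1961) is characterized by $b^*\cdot X>0$ a.s. and the Kuhn–Tucker conditions

$$E\,\frac{X_i}{b^*\cdot X}\le1,\qquad i=1,\dots,m.\tag{1}$$

It exists for every $F$, since dividing $X$ by the sum of its coordinates makes $\max_b E\ln b\cdot X$ finite and does not alter (1).

The usual case for $b^*$ concerns the long run. Bell and Cover (1980) supplied one for the short run. An investor who exchanges his unit of capital for a variable $U$ uniform on $[0,2]$, and then holds $b^*$, beats any opponent at least half the time. Bell and Cover (1988) extended this to several periods and other payoffs, and Garivaltis (2019) to continuous time. All of these results rest on two idealizations.

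**I1.** The investor knows the distribution of the market.

**I2.** A fair gamble, independent of the market, can be had for nothing.

For the long run, Cover (1991) removed I1. His *universal portfolio* is

$$\hat b_t=\frac{\int_\Delta b\,\prod_{s<t}(b\cdot X_s)\,db}{\int_\Delta\prod_{s<t}(b\cdot X_s)\,db},\tag{2}$$

where $db$ is the uniform probability measure. Over the first $T$ periods it stays within a factor $\binom{T+m-1}{m-1}$ of every constant portfolio (Cover and Ordentlich (1996)). Ordentlich and Cover (1998) found the best possible factor, which is attained by a different rule.

These bounds compare capital accumulated from the beginning. They do not say how an investor with $n$ periods of experience will fare in the next period. There are statistical bounds of order $m/n$ on the expected logarithmic loss in the corresponding mixture problem (Compton et al. (2026)). The competitive game, however, turns on the expected *ratio* of capitals, which a logarithmic bound does not control. Ramdas (2026) has recently reexamined the Bell–Cover theorem, and reports that for an unknown distribution he obtained nothing beyond its combination with regret bounds.

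We shall solve the game without I1, in the class of exchangeable markets, for every $n$, $T$ and $m$. The answer is governed by the number

$$\rho=\prod_{k=n+1}^{n+T}\frac{k+m-1}{k}=\binom{n+T+m-1}{m-1}\Big/\binom{n+m-1}{m-1}.\tag{3}$$

Facing an opponent who knows the distribution turns out to be exactly as bad as facing one who has $\rho$ times as much money. The optimal portfolio is (2), with the uniform prior. Thus the rule that was designed for long run growth under ignorance is also the exact solution of the short run game under ignorance.

The closest precedent concerns a single *horse race*, in which $X$ is one of the unit vectors $e_1,\dots,e_m$. There (2) is Laplace's rule of succession, and the constant $(n+m)/(n+1)$ is familiar from bounds on its risk (Kamath et al. (2015), Mourtada and Gaïffas (2022)).

We shall also remove I2 in i.i.d. markets where no single stock is log optimal. Bell and Cover regarded $U$ as a defensive device and did not recommend it in practice. We show that an investor can manufacture it, up to an error exponentially small in $T$, by tilting his portfolio at random. He needs no short sales and no knowledge of $F$.

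Two lemmas are proved in §2, and the game is solved in §3. The case in which the opponent also sees the past observations is treated in §4. The fair gamble is eliminated in §5.

## 2. A digression on unequal capital and omitted observations

We first need the game without stocks, played with capitals $1$ and $\rho\ge1$. Its solution is known (Sahuguet and Persico (2006), Hart (2008)). Let $W_\rho$ be $0$ with probability $1-1/\rho$, and uniform on $[0,2\rho]$ otherwise. Then $EW_\rho=1$ and $W_1\sim U$.

**LEMMA 1.** *Let $R\ge0$ be independent of $W_\rho$ and of $U$. If $ER\le\rho$, then $P(W_\rho>R)\ge1/(2\rho)$. If $ER\le1$, then $P(R\ge\rho U)\le1/(2\rho)$.*

**PROOF.** For all $r\ge0$ we have $P(W_\rho>r)\ge1/\rho-r/(2\rho^2)$ and $P(\rho U\le r)\le r/(2\rho)$. Put $r=R$ and take expectations. ∎

Next we need a substitute for (1) that makes no reference to $F$. A *list* is a finite unordered collection of return vectors, with repetitions allowed. For a list $A$ of length $|A|$, put

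$$M(A)=\int_\Delta\prod_{x\in A}(b\cdot x)\,db>0,\qquad M(\emptyset)=1.$$

Write $A-x$ for the list with one copy of $x$ removed. The universal portfolio computed from $A-x$ returns $M(A)/M(A-x)$ on the omitted vector $x$. The next lemma says that these portfolios satisfy (1) up to a multiplier that does not depend on the data.

**LEMMA 2.** *For every list $A$ of length $k\ge1$ and every stock $i$,*

$$\frac1k\sum_{x\in A}x_i\,\frac{M(A-x)}{M(A)}\le\frac{k+m-1}{k}.\tag{4}$$

**PROOF.** The polynomial $\Pi(b)=\prod_{x\in A}(b\cdot x)$ on $\mathbb R^m$ is homogeneous of degree $k$ and has nonnegative coefficients. By the product rule,

$$\sum_{x\in A}x_iM(A-x)=\int_\Delta\frac{\partial\Pi}{\partial b_i}\,db.$$

A monomial $b^j=b_1^{j_1}\cdots b_m^{j_m}$ of degree $k$ has integral

$$\int_\Delta b^j\,db=\frac{(m-1)!\;j_1!\cdots j_m!}{(k+m-1)!}.\tag{5}$$

Hence the integral of $\partial b^j/\partial b_i$ is $(k+m-1)\int_\Delta b^j\,db$ if $j_i\ge1$, and is $0$ if $j_i=0$. Summing over the monomials of $\Pi$ gives $\int_\Delta\partial\Pi/\partial b_i\,db\le(k+m-1)M(A)$. ∎

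## 3. The competitive investment game in an unknown market

Let $n\ge0$, $T\ge1$ and $N=n+T$. Player 2 chooses an exchangeable distribution for $(X_1,\dots,X_N)$. He may choose it at random, and he knows which distribution results. Player 1 is not told. The vectors $X_1,\dots,X_n$ form the *record*, which is shown to player 1 alone. Both players invest in periods $n+1,\dots,N$, and both see these returns as they occur.

In each period a player selects a random vector $B_t\ge0$, and his capital is multiplied by $B_t\cdot X_t$. The vector may depend on what he knows, on his earlier private randomizations, and on a fresh one. Averaged over the fresh randomization, $\sum_iB_{ti}$ must be at most 1. This permits a fair gamble in every period. The two players' randomizations are independent of each other and of the market.

Let $S_1$ and $S_2$ be the final capitals. Player 1 receives $P(S_1>S_2)$. The treatment of ties will make no difference.

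Let $A_t$ be the list consisting of $X_1,\dots,X_n$ and $X_t,\dots,X_N$. Thus $A_{n+1}$ is the full list and $A_{N+1}$ is the record. The capital produced by the universal portfolio (2) over the $T$ trading periods is

$$\hat S=\prod_{t=n+1}^N\hat b_t\cdot X_t=\frac{M(A_{n+1})}{M(A_{N+1})}.\tag{6}$$

**THEOREM 1.** *The value of the game is $1/(2\rho)$, with $\rho$ given by (3). More precisely:*

(a) *If player 1 exchanges his capital for $W_\rho$ and then holds $\hat b_t$, he has $P(S_1>S_2)\ge1/(2\rho)$ for every exchangeable distribution and every policy of player 2.*

(b) *Player 2 has a strategy under which $P(S_1\ge S_2)\le1/(2\rho)$ for every policy of player 1.*

*Both statements also hold in the variant where the returns must be i.i.d. and player 2 is told the full list $A_{n+1}$ as well as $F$.*

**PROOF.** (a) We allow player 2 to know the full list, which covers both versions, and show that

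$$E\,(S_2/\hat S)\le\rho.\tag{7}$$

Let $\mathcal G_t$ be generated by the full list, by $X_{n+1},\dots,X_{t-1}$, and by his randomizations before period $t$. It determines $A_t$. By exchangeability, given $\mathcal G_t$ the vector $X_t$ is a uniform draw from $A_t$, and it is conditionally independent of his choice $B_t$. Also $A_{t+1}=A_t-X_t$. Lemma 2 therefore gives

$$E\left[B_t\cdot X_t\,\frac{M(A_{t+1})}{M(A_t)}\,\Big|\,\mathcal G_t\right]=\sum_iE[B_{ti}\mid\mathcal G_t]\;\frac1{|A_t|}\sum_{x\in A_t}x_i\frac{M(A_t-x)}{M(A_t)}\le\frac{|A_t|+m-1}{|A_t|}.\tag{8}$$

The variable inside the expectation on the left is $\mathcal G_{t+1}$-measurable. By (6), the product of these variables over $t$ is $S_2/\hat S$. The length $|A_t|$ runs from $N$ down to $n+1$, so (7) follows by successive conditioning.

Since $S_1=W_\rho\hat S$ and $W_\rho$ is independent of $S_2/\hat S$, Lemma 1 proves (a).

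(b) Player 2 draws $p$ uniformly from $\Delta$ and runs i.i.d. horse races with $P(X_t=e_i)=p_i$. In the variant he is told the resulting list. In the exchangeable version he generates the list himself, and chooses the distribution that presents it in uniformly random order. In either case he knows the list, and a sequence with list $A$ has overall probability $M(A)$.

It follows that $P(X_t=e_i\mid X_1,\dots,X_{t-1})=\hat b_{ti}$. If player 1 selects $B_t$, the conditional mean of $B_t\cdot X_t/\hat b_t\cdot X_t$, given the past returns and his earlier randomizations, is thus the conditional mean of $\sum_iB_{ti}$. This is at most 1. Hence every policy of player 1 satisfies

$$E\,(S_1/\hat S)\le1.\tag{9}$$

Player 2 counts cards. If $e_i$ occurs $j_i$ times in $A_t$, he puts the fraction $j_i/|A_t|$ of his capital on horse $i$. By (5),

$$\frac{M(A_t-e_i)}{M(A_t)}=\frac{|A_t|+m-1}{j_i}\qquad\text{whenever } j_i\ge1.$$

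So the variable inside the expectation in (8) equals $(|A_t|+m-1)/|A_t|$ whichever horse wins. Card counting therefore turns one unit into exactly $\rho\hat S$, on every sequence.

If he first exchanges his capital for $U$, then $S_2=\rho U\hat S$. Now (9) and Lemma 1 prove (b). ∎

The proof shows that the whole effect of ignorance is a handicap in capital. This is independent of the payoff, as in the reduction of Bell and Cover (1988) for a known market.

**COROLLARY 1.** *Let $\phi(s_1,s_2)$ be bounded and measurable, with $\phi(cs_1,cs_2)=\phi(s_1,s_2)$ for $c>0$. Suppose that the game with payoff $E\phi(V_1,V_2)$, played with independent nonnegative variables subject to $EV_1\le1$ and $EV_2\le\rho$, has a saddle point $(V_1^*,V_2^*)$. Then the investment game with payoff $E\phi(S_1,S_2)$ has the same value, and $V_1^*$ followed by $\hat b_t$ is optimal for player 1.*

**PROOF.** We have $\phi(V_1^*\hat S,S_2)=\phi(V_1^*,S_2/\hat S)$, and $S_2/\hat S$ is an admissible $V_2$ by (7). In the other direction, let player 2 use the races above, gamble for $V_2^*/\rho$, and count cards. The payoff is then $\phi(S_1/\hat S,V_2^*)$, and $S_1/\hat S$ is an admissible $V_1$ by (9). ∎

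Without any randomization, the universal portfolio is seldom beaten by a large factor.

**COROLLARY 2.** *For every exchangeable distribution, every policy of player 2 and every $c>0$,*

$$P(S_2\ge c\hat S)\le\rho/c.$$

**PROOF.** Apply Markov's inequality to (7). ∎

**REMARK 1.** For $T=1$, inequality (7) gives

$$E\,\frac{X_{n+1,i}}{\hat b_{n+1}\cdot X_{n+1}}\le\frac{n+m}{n+1},\qquad i=1,\dots,m,$$

in every exchangeable market. This is (1) with the unknown $b^*$ replaced by a portfolio computed from the data. With ten stocks and a thousand observations, the value of the game exceeds $0.495$.

**REMARK 2.** An opponent who knows the full list can hold the constant portfolio that is best in hindsight for all $N$ periods. Theorem 1(a) applies to him, and also to the weaker opponent who merely knows $F$ in an i.i.d. market. Against the latter we claim only that $1/(2\rho)$ is a lower bound.

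**REMARK 3.** The uniform prior is essential. An optimal policy must win with probability at least $1/(2\rho)$ against the card counter on each list of race results. The second bound in Lemma 1 then forces $E[S_1/\hat S\mid A_{n+1}]\ge1$, and (9) forces equality.

Take $n=0$, and suppose that the policy is an independent fair gamble followed by (2) with another prior. By this equality, that prior has the same moments of degree $T$ as the uniform one. So no other prior is optimal for all $T$. In particular the Dirichlet$(\frac12,\dots,\frac12)$ prior, which has the better regret against constant portfolios, is not optimal here when $n=0$ and $T\ge2$.

## 4. A public record

Stock prices are usually public. An opponent who knows the distribution and also sees the record knows where player 1 has been misled.

In the *public game* the returns are i.i.d., player 2 chooses $F$, and both players see all past returns. Player 2 has no information about future returns beyond $F$. For $T=1$, let $v_n$ be the supremum, over policies of player 1, of the winning probability that he can guarantee.

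**THEOREM 2.** (a) *Suppose that $\rho<4/3$. There is a fair gamble $W$, depending only on $\rho$, such that $W$ followed by $\hat b_t$ achieves*

$$P(S_1>S_2)\ge\frac12-\sqrt{\frac{\rho-1}{12}}$$

*in the public game, for every $F$ and every policy of player 2.*

(b) *For $T=1$ and fixed $m$,*

$$\frac{m-1}{\sqrt{4\pi m}}\le\liminf_{n\to\infty}\sqrt n\left(\tfrac12-v_n\right)\le\limsup_{n\to\infty}\sqrt n\left(\tfrac12-v_n\right)\le\sqrt{\frac{m-1}{12}}.\tag{10}$$

The two constants in (10) differ by the factor $\sqrt{\pi m/(3(m-1))}$, which is less than $1.03$ for large $m$. Publishing the record thus raises the deficit from order $1/n$ to order $1/\sqrt n$.

**PROOF.** (a) Put

$$s=\sqrt{(\rho-1)/3}<\tfrac13,\qquad c=\frac{6s}{1-3s},\qquad\theta=c\left(1+\frac c3\right).$$

With $V$ uniform on $[0,1]$, let

$$W=\frac{2V+cV^2}{1+c/3}.\tag{11}$$

Then $EW=1$ and $1+\theta W=(1+cV)^2$. So $W$ has distribution function $G(z)=\min\{1,(\sqrt{1+\theta z}-1)/c\}$ for $z\ge0$.

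Let $S^*$ be the capital produced by $b^*$ over the trading periods. Successive conditioning in (1) gives $E(S_2/S^*)\le1$ and $E(\hat S/S^*)\le1$. Holding $b^*$ is a policy available to player 2 in §3, so (7) gives $E(S^*/\hat S)\le\rho$. By the Cauchy–Schwarz inequality,

$$E\sqrt{1+\theta S_2/\hat S}=E\sqrt{\frac{\hat S+\theta S_2}{S^*}\cdot\frac{S^*}{\hat S}}\le\sqrt{(1+\theta)\rho}.$$

Since $\rho=1+3s^2$, we have $1+\theta=\rho/(1-3s)^2$. Therefore

$$P(W\hat S\le S_2)=E\,G(S_2/\hat S)\le\frac1c\left(\frac{\rho}{1-3s}-1\right)=\frac{1+s}2,$$

which is (a).

(b) The upper bound follows from (a), since $\rho-1=(m-1)/(n+1)$. For the lower bound, player 2 will bet more on the horses that the record underrates, while keeping each bet uniformly distributed in the eyes of player 1. The idea resembles informed bidding in auctions (Engelbrecht-Wiggans, Milgrom and Weber (1983)).

Fix $0<\epsilon<1$. Player 2 runs horse races with $p$ drawn from the Dirichlet$(a,\dots,a)$ distribution, where $a=\lceil\sqrt n\rceil$. Given the record, $p$ is Dirichlet$(\alpha)$, where $\alpha_i$ is $a$ plus the number of wins of horse $i$. Write $\bar E$ for this posterior expectation, and put $\bar p=\bar Ep$ and $\delta=p-\bar p$.

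Let $P_i$, with expectation $E_i$, be the law of $p$ given the record and $X_{n+1}=e_i$. It is Dirichlet$(\alpha+e_i)$, and its density with respect to the posterior is $p_i/\bar p_i$. Define

$$r_i=\frac{\operatorname{rank}(\delta_i)-\frac12}{m},\qquad z_i=r_i-\sum_j\bar p_jr_j,\qquad y_i=\frac12+(1-\epsilon)(z_i-E_iz_i),$$

where ranks run from 1 to $m$ in increasing order. Since $\sum\bar p_iz_i=0$, the number $\ell=\sum\bar p_iy_i$ does not depend on $p$. Using $\sum\delta_i=0$, we find

$$\frac12-\ell=(1-\epsilon)\,\bar E\sum_i\delta_ir_i=\frac{1-\epsilon}{2m}\sum_{i<j}\bar E|\delta_i-\delta_j|.\tag{12}$$

Call the record *good* if, for every $i$, we have $0<y_i<1$ for all $p$, and

$$E_i(y_i-u)^+\le(1-u)^2/2,\qquad0\le u\le1.\tag{13}$$

We use the following theorem of Strassen (1965). If two bounded variables $y$ and $Y$ have equal means, and $E(y-u)^+\le E(Y-u)^+$ for all $u$, then they can be coupled so that $E[Y\mid y]=y$. On a good record, player 2 can therefore generate variables $Y_i$ such that $E[Y_i\mid p]=y_i$ and $Y_i$ is uniform on $[0,1]$ when $p\sim P_i$.

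He bets $\bar p_iY_i/\ell$ on horse $i$. For each $p$ these bets have expected total 1. Given the record, the bet $B$ of player 1 is independent of $p$, of the $Y_i$ and of $X_{n+1}$. Hence

$$P(S_1\ge S_2\mid\text{record})=\sum_i\bar p_i\,P_i\!\left(Y_i\le\ell B_i/\bar p_i\right)\le\ell\,E\sum_iB_i\le\ell.$$

On other records player 2 bets $Up$, and (1) and Lemma 1 bound this probability by $\frac12$. Consequently

$$\tfrac12-v_n\ge E\left[(\tfrac12-\ell)\,\mathbf 1\{\text{record is good}\}\right].\tag{14}$$

It remains to let $n\to\infty$. Since $a\to\infty$ and $a/n\to0$, we have $\alpha_i/n\to1/m$ in probability. Consider any fixed sequence of records along which this convergence holds.

Represent the Dirichlet law by independent gamma variables. The central limit theorem shows that $\sqrt n\,\delta$ converges to a centered normal vector with covariances $\mathbf 1\{i=j\}/m-1/m^2$, both under the posterior and under each $P_i$. The limit is exchangeable and has no ties, so each rank is asymptotically uniform. Also $\sum\bar p_jr_j\to\frac12$ uniformly in $p$.

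It follows that $y_i$ eventually takes all its values in $J=[1/(4m),\,1-1/(4m)]$. Under $P_i$ it converges in law to $y=\frac12+(1-\epsilon)(r-\frac12)$, where $r$ is uniform on the midpoints $(k-\frac12)/m$, $1\le k\le m$.

The variable $r$ is a conditional expectation of a uniform variable $V$ on $[0,1]$. Hence, for $0<u<1$,

$$E(y-u)^+\le E\left(\tfrac12+(1-\epsilon)(V-\tfrac12)-u\right)^+<E(V-u)^+=(1-u)^2/2.$$

The left side of (13) converges uniformly in $u$, so (13) eventually holds on the compact set $J$. Outside $J$ it holds because its left side is $\frac12-u$ or $0$. Thus the record is eventually good.

The limit of $\sqrt n(\delta_i-\delta_j)$ has variance $2/m$ and mean absolute value $2/\sqrt{\pi m}$. By (12) and Fatou's lemma,

$$\liminf\sqrt n\left(\tfrac12-\ell\right)\ge\frac{1-\epsilon}{2m}\binom m2\frac2{\sqrt{\pi m}}=(1-\epsilon)\frac{m-1}{\sqrt{4\pi m}}.$$

Since $\frac12-\ell\ge0$ on every record, a second application of Fatou's lemma in (14) gives the same bound for $\liminf\sqrt n(\frac12-v_n)$. Let $\epsilon\to0$. ∎

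## 5. Doing without the fair gamble

Call a policy *plain* if each $B_t$ is a portfolio. A plain policy may use private coin tosses to choose its portfolios, but money is made and lost only in the stocks.

Bell and Cover built $U$ out of even bets on fair coins. A bet on stocks is less convenient: it need not be fair, its size is not known in advance, and the opponent is exposed to the same outcome. Random signs deal with the first and third difficulties. For the second we adapt the bisection scheme of Horstein (1963), analyzed in the manner of Burnashev and Zigangirov (1974); see also Waeber, Frazier and Henderson (2013). The use of the mean of a random measure to reach a prescribed distribution appears in Eldan (2016).

For a portfolio $a$ and a return $x$ with $a\cdot x>0$, let $a^+$ be the portfolio after prices have moved, so that $a_i^+=a_ix_i/(a\cdot x)$. Given a *base policy* $a_t$, define its quadratic turnover over the trading periods by

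$$Q=\sum_t|a_t^+-a_t|^2,$$

where $|\cdot|$ is the Euclidean norm.

**LEMMA 3.** *Let the portfolios $a_t$ be functions of past returns. Let $G$ be a distribution function on $[0,L]$ with mean 1, such that $G(z+\eta)\le G(z)+\kappa\eta$ for all $z,\eta\ge0$. There is a plain policy with final capital $R\prod_t(a_t\cdot x_t)$ such that, for every fixed sequence of returns with all $a_t\cdot x_t>0$,*

$$P(R\le z)\le G(z)+\sqrt{2\kappa L}\;e^{-Q/64},\qquad z\ge0.\tag{15}$$

*Here the probability refers only to the private coin tosses.*

**PROOF.** Number the trading periods $1,\dots,T$. Let $w:[0,1]\to[0,L]$ be the quantile function of $G$. The investor keeps on paper an absolutely continuous probability measure $\mu_t$ on $[0,1]$, starting with the uniform measure $\mu_0$. Put $R_t=\int w\,d\mu_t$, so that $R_0=1$.

In period $t$, let $f_t$ equal $-1$ to the left of the smallest median of $\mu_{t-1}$, and $+1$ to its right. Put

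$$h_t=\frac1{R_{t-1}}\int wf_t\,d\mu_{t-1}\in[-1,1],$$

with $h_t=0$ if $R_{t-1}=0$. The investor tosses independent fair signs $\sigma_{t1},\dots,\sigma_{tm}$ and holds $a_t+h_tv_t$, where

$$v_{ti}=\tfrac12a_{ti}\Big(\sigma_{ti}-\sum_ja_{tj}\sigma_{tj}\Big).$$

This is a portfolio, because $\sum_iv_{ti}=0$ and $|v_{ti}|\le a_{ti}$. Its return is $(a_t\cdot x_t)(1+h_tZ_t)$, where

$$Z_t=\frac{v_t\cdot x_t}{a_t\cdot x_t}=\frac12\sum_i\sigma_{ti}(a_{ti}^+-a_{ti})\in[-1,1].$$

He then updates the measure by $d\mu_t=(1+Z_tf_t)\,d\mu_{t-1}$. This is again a probability measure, and $R_t=R_{t-1}(1+h_tZ_t)$. So his final capital has the stated form, with $R=R_T$.

Fix the returns. The $Z_t$ are then independent and symmetric, with $EZ_t^2=|a_t^+-a_t|^2/4$. In particular $E\mu_T=\mu_0$.

For $y\in[0,1]$, let $q_t(y)$ be the smaller of $\mu_t[0,y]$ and $\mu_t(y,1]$. One of these two intervals lies on a single side of the median of $\mu_{t-1}$ and has mass $q_{t-1}(y)$. Therefore $q_t\le q_{t-1}(1\pm Z_t)$, with a sign determined before period $t$.

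Since $\frac12(\sqrt{1+z}+\sqrt{1-z})\le1-z^2/8$ for $|z|\le1$, we obtain $E\sqrt{q_T}\le\sqrt{q_0}\,e^{-Q/32}$. As $q_0,q_T\le\frac12$, this gives

$$Eq_T(y)\le\tfrac12e^{-Q/32}.\tag{16}$$

Now draw a point from $\mu_T$, and let $W$ be the value of $w$ there. Then $W\sim G$, and $R$ is the conditional mean of $W$ given the signs. Let $W^\circ$ be a conditional median. Given the signs,

$$E(W-R)^+=\tfrac12E|W-R|\le E|W-W^\circ|=\int_0^L\min\{P(W\le z),P(W>z)\}\,dz.$$

Since $w$ is monotone, the integrand is $q_T(y)$ for a point $y$ depending only on $z$. Averaging over the signs and using (16), we get $E(W-R)^+\le\frac L2e^{-Q/32}$.

Finally, for $\eta>0$,

$$P(R\le z)\le P(W\le z+\eta)+P(W-R>\eta)\le G(z)+\kappa\eta+\frac L{2\eta}e^{-Q/32}.$$

Minimizing over $\eta$ gives (15). ∎

In the next theorem, player 2 keeps his access to fair gambles.

**THEOREM 3.** *Let the returns be i.i.d. $\sim F$, and suppose that no single stock is log optimal. There is a number $\lambda<1$, depending only on $F$, such that the following hold for all $n$ and $T$ and against every policy of player 2.*

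(a) *In the game of §3, even if player 2 is told the full list, a plain policy that does not depend on $F$ achieves*

$$P(S_1>S_2)\ge\frac1{2\rho}-2\lambda^T.$$

(b) *In the public game with $\rho\le13/12$, a plain policy that does not depend on $F$ achieves*

$$P(S_1>S_2)\ge\frac12-\sqrt{\frac{\rho-1}{12}}-3\lambda^T.$$

(c) *If both players know $F$ and see only past returns, a plain policy achieves*

$$P(S_1>S_2)\ge\frac12-2\lambda^T.$$

**PROOF.** Define

$$g(b,x)=\sqrt{\frac{b\cdot x}{b^*\cdot x}}\;\exp\!\left(-\frac{|b^+-b|^2}{64}\right),$$

with $g=0$ when $b\cdot x=0$. For almost every $x$ this is continuous in $b\in\Delta$. It is dominated by $(\sum_ix_i/b^*\cdot x)^{1/2}$, which is integrable by (1). Hence $\gamma=\max_bEg(b,X)$ is attained.

By (1) and Jensen's inequality, $\gamma\le1$. Equality would require a portfolio $b$ with $b\cdot X=b^*\cdot X$ and $b^+=b$ almost surely. Any stock with $b_i>0$ would then satisfy $X_i=b^*\cdot X$ almost surely, and would be log optimal. Thus $\gamma<1$. Put $\lambda=\gamma^{2/3}$.

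Take $\hat b_t$ as the base policy. Successive conditioning gives $E[(\hat S/S^*)^{1/2}e^{-Q/64}]\le\gamma^T$. By Hölder's inequality and (7),

$$Ee^{-Q/64}\le Ee^{-Q/96}\le\left(E\big[(\hat S/S^*)^{1/2}e^{-Q/64}\big]\right)^{2/3}\left(E\frac{S^*}{\hat S}\right)^{1/3}\le\rho^{1/3}\lambda^T.$$

Given the returns, $S_2$ is independent of the coin tosses of player 1. Applying (15) with $z=S_2/\hat S$, we obtain

$$P(S_1\le S_2)\le E\,G(S_2/\hat S)+\sqrt{2\kappa L}\,\rho^{1/3}\lambda^T.\tag{17}$$

The first term on the right is the probability of failing to win when the gamble $G$ is actually available.

For (a), let $G$ be the law of $W_\rho$. Then $\kappa=1/(2\rho^2)$ and $L=2\rho$, so the last term of (17) is at most $\sqrt2\,\lambda^T$. Apply Theorem 1(a).

For (b), let $G$ be the law of (11). Then $\kappa=(1-s)/(2(1-3s))$ and $L=2/(1-s)$. Since $s\le\frac16$, we have $\kappa L\le2$, and the last term of (17) is at most $3\lambda^T$. Apply Theorem 2(a).

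For (c), take $b^*$ as the base policy and let $G$ be the law of $U$, so that $\kappa L=1$. Now $Ee^{-Q/64}\le\gamma^T\le\lambda^T$, and $EG(S_2/S^*)\le\frac12E(S_2/S^*)\le\frac12$. Apply (15) as before. ∎

**REMARK 4.** Some hypothesis on $F$ is necessary. If one stock always returns at least as much as every other, no plain policy can exceed $S^*$. An opponent who first gambles for $1/(1-\epsilon)$ and then holds that stock wins with probability at least $1-\epsilon$.

## 6. Example: A St. Petersburg lottery with unknown odds

An investor may hold cash, or buy tickets at price $c$ in a lottery that pays $Y\ge0$. He does not know the distribution of $Y$, but has seen $n$ independent drawings $Y_1,\dots,Y_n$. Here $m=2$ and $X=(1,Y/c)$.

Let $\tau_k$ be the average of the products of $k$ of the numbers $Y_1/c,\dots,Y_n/c$, taken over all $\binom nk$ choices, with $\tau_0=1$. By (2) and (5), the fraction of capital to be spent on tickets is

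$$\hat b=\frac{\sum_{k=0}^n(k+1)\tau_k}{(n+2)\sum_{k=0}^n\tau_k}.$$

After one drawing this is $(c+2Y_1)/(3c+3Y_1)$, which always lies between $\frac13$ and $\frac23$.

Suppose that he first takes the gamble $W_\rho$. In the next drawing he then beats an opponent who knows the odds, but has not seen the record, with probability at least $(n+1)/(2n+4)$. One observation guarantees $\frac13$, and 98 observations guarantee $0.495$.

Now let the true law be $P(Y=2^k)=2^{-k}$, $k\ge1$, and let $c>3$. The obvious alternative is to use the log optimal fraction for the empirical distribution. With positive probability all the observed drawings equal 2, and that rule buys no tickets. Since $EY=\infty$, the expected ratio of a ticket holder's capital to its capital is infinite, for every $n\ge1$. For the universal portfolio the same ratio has mean at most $(n+2)/(n+1)$.

Finally, cash is not log optimal because $EY=\infty$, and tickets alone are not log optimal because $E(c/Y)=c/3>1$. So Theorem 3 applies to repeated play.

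## 7. Conclusions

The short run case for logarithmic investment survives when the distribution is unknown. In exchangeable markets, ignorance costs exactly a factor $\rho$ in capital, and the portfolio to hold is the universal one. Lemma 2 explains why the same rule serves both the long and the short run. It is a form of the Kuhn–Tucker conditions that holds for every list of returns. One application of it solves the game for one period, and repeated application gives Cover's bound on long run growth.

The case also survives without an outside gamble, for i.i.d. markets in which no single stock is log optimal. If $T\to\infty$ and $T/n\to0$, then $\rho\to1$. By Theorem 3(b), an investor who sees only public prices, and who only buys and sells stocks, then wins with probability at least $\frac12-o(1)$ against an opponent who knows $F$ and may gamble freely.

We have not determined the exact constant in (10). Nor have we found the exact value when the returns are i.i.d., the record is private, and the opponent knows $F$ but not the list.
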